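# AN ORACLE RELATIVE TO WHICH ALL CIRCUITS ARE PAC LEARNABLE BUT THRESHOLDS CANNOT BE LEARNED ON-LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum proved that if one-way functions exist, then some concept class over $\{0,1\}^n$ can be learned in polynomial time in the distribution-free (PAC) model but not in the mistake-bound model. He asked whether a weaker assumption would do. His assumption also makes general circuits hard to PAC learn. It therefore leaves open whether an efficient PAC learner for *all* circuits would make on-line learning easy.

We construct an oracle relative to which it does not. Relative to this oracle, all polynomial-size circuits are PAC learnable in polynomial time, under every distribution and even agnostically. In addition, every language in the polynomial hierarchy has a polynomial-time heuristic, allowed a small probability of error, under every polynomial-time samplable distribution. Yet for the thresholds of one polynomial-time total order, an adversary of unrestricted power can make every efficient on-line learner err on essentially half of $2^{\Omega(n)}$ examples. This holds even for learners with advice, coins, and membership queries. So no relativizing argument derives one-way functions, average-case hardness of NP for such heuristics, or hardness of PAC learning from a separation of the two models.

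The main tool is a query that recovers hidden strings from a sample that encodes many of them. Its answer depends only on the hidden strings that it returns, and for this reason circuits that use the query remain learnable.

**Key words.** PAC learning, mistake-bound learning, relativization, average-case complexity

**AMS subject classifications.** 68Q32, 68Q15, 68Q17

## 1. Introduction.

A learner in the distribution-free, or PAC, model [24] receives independent examples and must predict well on the distribution that produced them. A learner in the mistake-bound model [21] receives examples from an adversary, predicts each label in turn, and may be wrong only polynomially often. Efficient learning in the second sense implies efficient learning in the first [2]. Over $\{0,1\}^n$ the converse holds when running time is free.

Blum [5] showed that the converse fails in polynomial time if one-way functions exist. His class has since been used to separate on-line learning from private learning [8] and from learning to sample [19], under the same assumption. He closed by asking whether an assumption that strong is needed.

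Behind this lies the question of whether on-line learning has a source of difficulty of its own. One-way functions make PAC learning hard as well [13, 14], so Blum's theorem compares the models only on a specially chosen class. It does not exclude a reduction that learns one class on-line by running PAC learners for other, richer classes. The most that such a reduction could ask for is a PAC learner for all polynomial-size circuits. Would that be enough?

There is some reason to expect so. A PAC learner for circuits breaks every pseudorandom generator, including the one inside Blum's class. Moreover, if every efficiently evaluable class had a *proper* PAC learner, then NP would equal RP [23], and all circuits could be learned on-line [7].

We show that, relative to an oracle, the answer is no. There is an oracle for which the following hold together.

(i) All polynomial-size oracle circuits are PAC learnable in polynomial time, even agnostically. They are also learnable with polynomially many mistakes if the unlabeled examples are announced in advance.

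(ii) The thresholds of a certain polynomial-time total order on $\{0,1\}^n$ are not learnable in the mistake-bound model. For $2^{\Omega(n)}$ stages an efficient learner does essentially no better than a coin, even with advice and membership queries.

(iii) Every language in the polynomial hierarchy is easy on average, for heuristics that are allowed to err, under every polynomial-time samplable distribution.

Thus the two models can differ on the class of all circuits, and they can differ in a world without one-way functions. The hard class has VC dimension one. We make no unrelativized claim. Also, as the mistake-bound model permits, the adversary in (ii) is not required to be efficient.

The closest earlier results are of two kinds. Hazan and Koren [16], Kozachinskiy and Steifer [20], and Foster, Han, Qian, and Rakhlin [10] prove lower bounds for on-line learners that call an off-line procedure for the target class. Our learner may call one for every efficiently computable class, including classes whose concepts themselves call that procedure. In the other direction, Xiao [25] and Hirahara and Nanashima [17] give oracles relative to which learning is hard although cryptography is impossible, and in [17] the polynomial hierarchy is easy on average. The hard problem in those worlds is PAC learning itself, which we must make easy.

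The hard class is simple to describe. The oracle recognizes a sparse random set of strings, called *tokens*, and compares tokens in a hidden order. The order is arranged so that a later example reveals the labels of earlier ones, while earlier examples say nothing about later labels. This is an idealized form of Blum's one-way sequence. It also resembles the encrypted thresholds of Bun and Zhandry [9], whose on-line hardness was noted in [8].

The difficulty is part (i). A circuit can treat its input as an encrypted token, decrypt it with a built-in key, and pass the result to the oracle. The learner then sees no tokens at all. We therefore add a query that recovers tokens from their encodings. This query must not reveal the adversary's future tokens. It must also not create new hard concepts, since circuits may use it too.

Both requirements follow from one lemma. Any computation that uses the oracle can be imitated without access to the hidden tokens, at the price of a polynomial factor in success probability for each hidden token it meets. Guessing a token blindly costs an exponential factor, so the on-line learner rarely meets a token that it has not been shown. The PAC learner instead hands the imitation to the recovery query, whose strength it sets high enough to repay the polynomial price.

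## 2. Notation, definitions, and background.

Logarithms are to base 2, and $\mathbf 1[E]$ is the indicator of an event $E$. Algorithms, hypotheses, and circuits have access to an oracle $\mathcal O$ unless we say otherwise. The *size* of a circuit is the length of its binary description. We use an encoding that allows padding, and in which a circuit of size $s$ has at most $s$ inputs and makes at most $s$ queries, each of length at most $s$. An ill-formed description denotes the constant 0.

*Circuits are PAC learnable* if some algorithm does the following. It is given $n,s,\varepsilon,\delta$ and independent examples from an arbitrary distribution on $\{0,1\}^n$, labeled by a circuit of size $s$. In time polynomial in $s$, $1/\varepsilon$, and $1/\delta$, it outputs a polynomial-time hypothesis whose error is at most $\varepsilon$ with probability at least $1-\delta$. In *agnostic* learning the labeled examples have an arbitrary distribution, and the error may exceed that of the best circuit of size $s$ by at most $\varepsilon$.

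In each stage of the *mistake-bound model*, the learner sees an example, predicts its label, and is told the label. Between stages, a learner with *membership queries* may ask for the labels of strings that it chooses. A class is learnable in this model if the time per stage and the total number of mistakes and queries are polynomial in $n$ and the size of the target. In the *transductive* variant [3], the learner first receives the list of unlabeled examples. Its time may then depend polynomially on the length of the list, but its mistake bound may not depend on that length.

A language $L$ is *easy on average* if, for every polynomial-time sampler $D$, there is a polynomial-time algorithm $A$ such that for all $n,k\ge1$,
$$\Pr_{x\sim D(1^n)}\big[A(x,1^n,1^k)\ne L(x)\big]\le 1/k .$$

We use two published results.

**FACT 1** ([21, 22]). *Suppose there are at most $2^d$ experts. If one of them is always right, then the majority vote of those that have not yet erred makes at most $d$ mistakes. For arbitrary labels over $N\ge d$ stages, follow an expert chosen with probability proportional to $\beta^{\,\text{its mistakes so far}}$. For a suitable $\beta$, the expected number of mistakes exceeds that of the best expert by $O(\sqrt{dN})$.*

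**FACT 2** ([6]). *If $f$ is computed by an unbounded fan-in circuit of constant depth $a$ with $M$ gates, then its average sensitivity $\sum_i\Pr_z[f(z)\neq f(z\oplus e_i)]$ is $O((\log M)^{a-1})$. Here $z$ is uniform and $e_i$ is the $i$th unit vector.*

## 3. An oracle to separate the learning models.

We give the definitions first and explain them afterward. They involve a positive constant $\gamma\le 1/100$, fixed in Section 4, and a constant $m_0\ge 8$ that is sufficiently large in terms of $\gamma$.

**DEFINITION 1.** *For $n\ge4$ let $T_n=\lfloor 2^{\gamma n/14}\rfloor$. There are $T_n^{13}$ **blocks** of length $n$. Block $j$ consists of $n$-bit **tokens** $\sigma_{j,1},\dots,\sigma_{j,T_n}$. The first two groups of $\lfloor n/4\rfloor$ bits of $\sigma_{j,t}$ encode its **name** $(j,t)$. The remaining bits, its **tail**, are uniformly random. Each token also has a uniformly random **bit** $y_{j,t}$.*

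*Tokens in different blocks are ordered by length and then by $j$. Within a block, for $t<t'$,*
$$\sigma_{j,t}\prec\sigma_{j,t'}\ \text{ if } y_{j,t}=1,\qquad \sigma_{j,t'}\prec\sigma_{j,t}\ \text{ if } y_{j,t}=0 .$$

*Each block has a random integer **height** $h$, with $\Pr[h>m]=1/m$ for all integers $m\ge1$. For each $\ell\ge1$ there is also an $\ell$th **decoy**, which is a further random assignment of tails and bits to all the names. All these choices are independent.*

The relation $\prec$ is a total order. Within a block, the tokens with bit 1 come first, by increasing $t$, and those with bit 0 follow, by decreasing $t$. For example, a block of five tokens whose first four bits are $1,0,0,1$ is ordered
$$\sigma_1\prec\sigma_4\prec\sigma_5\prec\sigma_3\prec\sigma_2 .$$
There are at most $2^{\gamma n}$ tokens of length $n$, and each has a tail of at least $n/2$ bits.

Let $H_m$ be the set of tokens in blocks of height greater than $m$. We call these tokens *hidden at level $m$*. Let $\mathrm{Table}_m$ be a lookup table that contains the first $m$ decoys and, for every block, either its height, tokens, and bits (if the height is at most $m$) or just the fact that its height exceeds $m$. For $m'\le m$, one can read $\mathrm{Table}_{m'}$ from $\mathrm{Table}_m$.

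**DEFINITION 2.** *The oracle $\mathcal O$ answers three kinds of queries. In the last two, $P$ is a deterministic program of length at most $m$, run in work space $m$ with access to $\mathrm{Table}_m$ only.*

(i) $\mathsf{Compare}(\sigma,\tau)$ *is 1 exactly when $\sigma$ and $\tau$ are tokens and $\sigma\preceq\tau$.*

(ii) $\mathsf{Space}(P,1^m)$ *is 1 exactly when $P$ accepts within its space bound.*

(iii) $\mathsf{Extract}(P,1^m)$ *is defined when $m\ge m_0$ is a power of two. For $r\in\{0,1\}^m$, let $S(r)$ be the set of strings printed by $P$ on input $r$. It is taken to be empty unless $P$ halts within its space bound and prints at most $m$ strings, each of length at most $m$. For any set $W$ put*
$$Z(W)=2^{-m}\sum_r m^{|S(r)\cap W|}.$$
*The answer is the finite set $W\subseteq H_m$ that maximizes the score*
$$Z(W)\,(1+m^{-3})^{-|W|},$$
*with ties broken by a fixed lexicographic order on finite sets.*

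We always have $1\le Z(W)\le m^m$, and $Z(\emptyset)=1$. Since $(1+m^{-3})^{m^3}\ge2$, the answer has at most $m^5$ members. Each member lies in some $S(r)$, for otherwise deleting it would raise the score. To make $\mathcal O$ a language, let an $\mathsf{Extract}$ query also specify which bit of the answer it wants. Ill-formed queries receive the answer 0.

To see what $\mathsf{Extract}$ does, suppose a sample consists of strings $\sigma_1\oplus a,\dots,\sigma_N\oplus a$, where the $\sigma_i$ are distinct hidden tokens and $a$ is an unknown $n$-bit mask. Let $P$ choose a random mask and remove it from all $N$ strings. The right mask contributes $2^{-n}m^N$ to $Z$, which is huge for large $N$, so the query returns tokens. A program that merely guesses at tails raises $Z$ by too little to pay even the small charge for one token.

The heights and decoys serve only to make the polynomial hierarchy easy on average. Revealing more of a random object to longer queries is an idea that we take from [17, 18].

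Extend $\prec$ to all of $\{0,1\}^n$ by placing the strings that are not tokens last, in lexicographic order. This total order is computable in polynomial time with $\mathcal O$. The class of *thresholds* consists of the concepts $c_\theta=\{x\in\{0,1\}^n:x\preceq\theta\}$. Each has a polynomial-size circuit.

**THEOREM 3.1.** *With probability at least $9/10$, the following all hold relative to $\mathcal O$.*

(i) *Circuits are PAC learnable, even agnostically. Circuits of size $s$ are learnable in the transductive model with $O(s^2)$ mistakes.*

(ii) *Thresholds are not learnable in the mistake-bound model, even with polynomial advice, coins, and membership queries.*

(iii) *Every language in the polynomial hierarchy is easy on average.*

The three parts are Theorems 4.1, 5.1, and 7.1 below. The first two rest on three lemmas, which we state now and prove in Section 6.

A *guesser at level $m$* is a randomized program $\Gamma$, with no resource bound, that has the number $m$ and access to $\mathrm{Table}_m$ but no other access to the oracle. It outputs a finite set $Y$ of strings. Write $\|Y\|$ for the sum of their lengths. Call the choices in Definition 1 *good* if, for every $m\geq1$ and every guesser $\Gamma$ at level $m$,
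$$\mathbf E\big[\,2^{\|Y\|/2}\,\mathbf 1[Y\subseteq H_m]\,\big]\le 100\,m^2\,4^{|\Gamma|}.\tag{1}$$
The expectation is over the coins of $\Gamma$, and runs without output contribute zero. This is a form of the evasiveness of random sparse sets (compare [4]).

**LEMMA 3.2.** *The choices are good with probability at least $9/10$. If they are good, $m\ge m_0$, and a guesser $\Gamma$ at level $m$ satisfies*
$$\mathbf E\big[\,m^{9|Y|}\,\mathbf 1[Y\subseteq H_m,\ |Y|\ge u]\,\big]\ge 1/4,$$
*then $u\le 2|\Gamma|+m^{19\gamma}$.*

**LEMMA 3.3.** *If the choices are good and $W=\mathsf{Extract}(P,1^m)$, then $Z(H_m)\le 2Z(W)$.*

The third lemma needs some terminology. The *size* of a query is $m$ for $\mathsf{Space}$ and $\mathsf{Extract}$, and the length of the longer argument for $\mathsf{Compare}$. A deterministic computation is *$q$-bounded* if it makes at most $q$ queries, each of size at most $q$. A $\mathsf{Compare}$ query *touches* those of its arguments that are tokens. An $\mathsf{Extract}$ query touches all members of the set $W$. A $\mathsf{Space}$ query touches nothing.

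A *view at level $\ell$* consists of $\mathrm{Table}_\ell$ and a finite ordered set $U$ of strings that are alleged to lie in $H_\ell$. It is *truthful* if they do lie there and the order is the true one. A query of size at most $\ell$ is *answered from the view* by pretending that $H_\ell=U$, with any fixed convention for ill-formed views. Given the table, this takes space polynomial in the size of the query, the total length of $U$, and $\log\ell$. Two observations will be used repeatedly.

**(A)** *If a truthful view contains every token of $H_\ell$ that a query touches, then it answers that query correctly.* For $\mathsf{Extract}$, the score of a set does not depend on which other strings are hidden tokens. The true answer is still a candidate, and no candidates have been added. The other two cases are immediate.

**(B)** *One bit suffices to extend a truthful view by one token.* The order on a subset of a block determines, and is determined by, the bits of all its members except the one with the largest $t$. Adding a token makes at most one more bit relevant. The order between blocks is given by the names.

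**LEMMA 3.4.** *Suppose the choices are good, $q\ge m_0$ is a power of two, and $\ell\ge q$. There is a randomized **simulator** that runs any $q$-bounded computation using a view at level $\ell$ in place of $\mathcal O$. It starts with $U=\emptyset$ and enlarges $U$ by guessing strings not already in the view. Between queries it may also be given tokens, with the bits needed to order them, and the computation may use these tokens.*

*Suppose the real computation touches exactly $b$ tokens of $H_\ell$ that have not been given by the time they are touched. Then, with probability at least $\frac14q^{-9b}$, the simulator guesses exactly those $b$ tokens, each at the query that first touches it, and answers every query correctly.*

*On every run it guesses at most $q^7$ strings, each of length at most $q$. Its coins and additional space are polynomial in $q$, $\log \ell$, and the total length of what it is given. The polynomial does not depend on $\gamma$.*

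## 4. Learning all circuits in the distribution-free model.

**THEOREM 4.1.** *If the choices are good, then part (i) of Theorem 3.1 holds.*

The learner first finds nearly all the hidden tokens that any small circuit can obtain from the sample. The number that it misses does not grow with the sample.

**LEMMA 4.2.** *Suppose the choices are good. There is a deterministic polynomial-time algorithm that, given $1^s$ and a list $X$ of $N$ examples of length $n\le s$, outputs a number $m=\mathrm{poly}(sN)$ and a correctly ordered set $U\subseteq H_m$ with the following property. Every circuit of size $s$, when evaluated on all of $X$, touches at most $s+3$ tokens of $H_m\setminus U$.*

*Proof.* Let $q$ be the least power of two that is at least $\max(sN,m_0)$. Evaluating a circuit of size $s$ on all of $X$ is a $q$-bounded computation. Put $m=q^C$, for an integer constant $C\ge10$ chosen below.

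For an ordered set $U$, define a program $P_U$ as follows. It reads the first $s$ bits of its input $r$ as a circuit. It then runs the simulator of Lemma 3.4, at level $m$, on the evaluation of this circuit on $X$. The set $U$ is given at the start, and the rest of $r$ supplies the coins. Finally it prints the guessed strings.

As long as $U$ has at most $q^2$ members, each of length at most $q$, the length, space, coins, and output of $P_U$ are bounded by a fixed polynomial in $q$ and $\log m$. Choose $C$ so that all of these are at most $m$. This choice does not depend on $\gamma$, so we may now fix $\gamma=1/(19C)$.

> **Algorithm Collect**
>
> 1. Set $U=\emptyset$.
> 2. Let $W=\mathsf{Extract}(P_U,1^m)$. If $W=\emptyset$, output $m$ and $U$.
> 3. Otherwise add the first member of $W$ to $U$, find its place in the order using $\mathsf{Compare}$, and return to step 2.

The program $P_U$ prints only strings outside $U$, of length at most $q$. So each round adds a new token of $H_m$, of length at most $q$.

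We claim that $|U|$ never reaches $q^2$. If it did, the run of Collect up to that moment would be an $m$-bounded computation that touches some number $b\ge q^2$ of tokens of $H_m$. Apply Lemma 3.4 to this run, with $m$ as both the bound and the level, and with nothing given. The simulator is then a guesser at level $m$ that outputs those $b$ tokens with probability at least $\frac14m^{-9b}$. Its description consists of $X$ and $O(\log q)$ further bits, so it has length at most $2q$. Lemma 3.2 gives
$$q^2\le 4q+m^{19\gamma}=5q,$$
which is false. Hence Collect halts in polynomial time. Note that $X$ may depend on the oracle in any way, because (1) holds for all guessers at once.

When Collect halts, Lemma 3.3 gives $Z(H_m)\le2Z(\emptyset)=2$ for the last query. Suppose a circuit touches $b$ tokens of $H_m\setminus U$ on $X$. A random $r$ selects that circuit with probability $2^{-s}$. The simulator then prints those $b$ tokens with probability at least $\frac14q^{-9b}$. Therefore
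$$2\ge Z(H_m)\ge 2^{-s}\cdot\tfrac14q^{-9b}\cdot m^b\ge2^{\,b-s-2},$$
and so $b\le s+3$. □

*Proof of Theorem 4.1.* Given a list $X$, sort it and run Collect. An *expert* is a circuit of size $s$ together with a list of at most $s+3$ strings, each of length at most $s$ and each accompanied by one bit. The expert adds its strings to $U$, using the bits to extend the order as in (B). It predicts by evaluating its circuit, answering all queries from the resulting view at level $m$.

There are at most $2^d$ experts, where $d=16s^2$. By Lemma 4.2 and observations (A) and (B), every circuit of size $s$ agrees on all of $X$ with some expert. The experts can be enumerated and evaluated in polynomial space, given $\mathrm{Table}_m$. So one $\mathsf{Space}$ query of polynomial size computes the majority vote of those that are consistent with any given labeled examples. By Fact 1, this yields a transductive learner with at most $d$ mistakes.

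For PAC learning we use a permutation argument of the kind in [15].

> **Algorithm Learn-Circuits**
>
> 1. Let $N$ be the least power of two that is at least $d/(\varepsilon\delta)$. Draw labeled examples $x_1,\dots,x_{N-1}$, and choose $i$ uniformly from $\{0,\dots,N-1\}$.
> 2. Output the following hypothesis. On input $x$, form the experts for the sorted list of $x_1,\dots,x_{N-1},x$. Return the majority vote on $x$ of the experts that label $x_1,\dots,x_i$ correctly.

Let $x$ be a fresh example. The experts depend only on the multiset of the $N$ examples, and these examples are exchangeable. Hence the probability of an error on $x$, given $i$, equals the probability that the transductive learner errs at stage $i+1$ of a sequence of $N$ independent examples. These $N$ probabilities sum to at most $d$. The expected error of the hypothesis is thus at most $d/N\le\varepsilon\delta$, and Markov's inequality gives the PAC guarantee.

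In the agnostic case, let $\eta$ be the error of the best circuit of size $s$. Replace the majority vote by the weighted rule of Fact 1. A $\mathsf{Space}$ query can compare the weighted vote with a random number of $O(\log N)$ bits stored in the hypothesis, and the rounding adds at most $1/N$ to the error. Some expert agrees with the best circuit on all $N$ examples. So the same argument gives expected error at most $\eta+\varepsilon/4$ for a suitable $N=O(d/\varepsilon^2)$.

By Markov's inequality, the error is then at most $\eta+\varepsilon/2$ with probability at least $\varepsilon/6$. Repeat $O(\varepsilon^{-1}\log(2/\delta))$ times, and keep the hypothesis that does best on a fresh sample of polynomial size. □

## 5. Hardness in the mistake-bound model, allowing membership queries.

Write $T=T_n$. Call a learner for length $n$ *modest* if its program, advice, and coins occupy at most $T^2$ bits in all, and if on $T-1$ examples it makes at most $T^2$ oracle and membership queries, each of length at most $T^2$. Its other computation is unrestricted. Since $T=2^{\Omega(n)}$, a polynomial-time learner with polynomial advice is modest for large $n$. The next theorem therefore implies part (ii) of Theorem 3.1.

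**THEOREM 5.1.** *For almost all good choices, the following holds for all sufficiently large $n$. For every modest learner there are a threshold $c_\theta$ and a fixed sequence of $T-1$ examples on which the expected number of mistakes is at least $T/2-2$.*

Advice could contain the threshold used for any one sequence. We therefore run the learner on many more sequences than its advice can cover.

*Proof.* Let $J=T^5$, and let $q$ be the least power of two that is at least $T^7$. The expected number of blocks of length $n$ and height greater than $q$ is $T^{13}/q\ge T^6/2$. By the Chernoff bound there are at least $J$ of them, except with probability $e^{-\Omega(T^6)}$. Fix heights for which this is so. Call the first $J$ such blocks the *test blocks*, and renumber them $1,\dots,J$.

Fix a deterministic learner, and let it predict 0 once it exceeds the modest bounds. Consider the following experiment. For $j=1,\dots,J$ in turn, run a fresh copy of the learner with threshold $\theta=\sigma_{j,T}$, presenting the examples $\sigma_{j,1},\dots,\sigma_{j,T-1}$ in that order. The label of $\sigma_{j,t}$ is $y_{j,t}$.

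A membership query $x$ during run $j$ is handled by asking $\mathsf{Compare}(x,x)$. If $x$ is not a token, its label is 0. If $x=\sigma_{j,t}$ with $t<T$, its label is $y_{j,t}$. For any other token the label follows from its name. The whole experiment is $q$-bounded.

Call a token in a test block *early* if it is touched at a time when it has not yet been presented. We show that few tokens are early, and that a block without early tokens gives the learner no advantage.

*Few tokens are early.* Fix all the random choices except the tails in the test blocks. Run the simulator at level $q$ on the experiment, with all the bits $y_{j,t}$ built in. At the start, give it every token of $H_q$ that has length at most $q$ and lies outside the test blocks. Give it each test token when that token is presented.

Let $E_b$ be the event that its first $b$ guesses are all test tokens that have not yet been given. Condition on what it has been given and on its earlier guesses being right. The tail of every test token not yet given or guessed is then still uniform. Hence $\Pr[E_b]\le2^{-bn/2}$, where the probability is over the tails and the simulator's coins.

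On the other hand, whenever the choices are good and exactly $b$ tokens are early, Lemma 3.4 says that $E_b$ has probability at least $\frac14q^{-9b}$ over the coins. So
$$\Pr[\text{good, and exactly $b$ tokens are early}]\le4\,\big(q^92^{-n/2}\big)^b .$$
Now $q^9\le2^9T^{63}\le 2^{9+4.5\gamma n}$, so $q^92^{-n/2}\le1/2$ for large $n$. Summing over $b\ge T^3$ gives
$$\Pr[\text{good, and at least $T^3$ tokens are early}]\le8\cdot2^{-T^3}.\tag{2}$$

*The other blocks give no advantage.* Now fix instead all the choices except the bits in the test blocks. The answers to $\mathsf{Space}$ and $\mathsf{Extract}$ queries of size at most $q$ do not depend on these bits. The experiment reads $y_{j,t}$ in only three situations:

- it reveals the label of $\sigma_{j,t}$ after the prediction;
- it compares $\sigma_{j,t}$ with some $\sigma_{j,t'}$, where $t'>t$;
- it answers a membership query on $\sigma_{j,t}$ during run $j$.

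Call the prediction on $\sigma_{j,t}$ *blind* if $y_{j,t}$ has not been read before it. If the second or third situation occurs before this prediction, then block $j$ has an early token. So every prediction in a block without early tokens is blind.

Each blind prediction is wrong with probability exactly $1/2$, conditioned on the past. There are fewer than $JT$ predictions in all. By the Azuma–Hoeffding inequality,
$$\Pr\Big[\#\text{wrong blind predictions}\le\tfrac12\,\#\text{blind predictions}-\tfrac J2\Big]\le e^{-J/(2T)}=e^{-T^4/2}.\tag{3}$$

*Combining the bounds.* For good choices outside the events in (2) and (3), the average number of mistakes per test block is at least
$$\frac1J\left(\frac{(J-T^3)(T-1)}2-\frac J2\right)\ge\frac T2-2 .$$
There are $2^{O(T^2)}$ deterministic learners of the allowed length. Take a union bound over them, and add the probability that there are too few test blocks. The resulting failure probability is summable over $n$. By the Borel–Cantelli lemma, for almost all good choices the bound holds for all these learners and all large $n$.

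A modest randomized learner becomes one of these learners when its coins are fixed. Averaging over the coins, some test block forces at least $T/2-2$ mistakes in expectation. □

The contrast with Section 4 comes down to observation (B). Once all the examples are known, their order is known, and the place of the threshold among them costs one bit. When they arrive one at a time, every new example brings one new unknown bit, and that bit is its label.

## 6. Imitating the oracle.

We now prove the three lemmas of Section 3. Showing that too much success would make the oracle predictable follows the compression method of Gennaro and Trevisan [12]. The score in $\mathsf{Extract}$, which trades probability against a reward for each element, was suggested by the choice of a kernel in sunflower arguments [1].

*Proof of Lemma 3.2.* Fix $m$ and $\Gamma$, and condition on the heights and on $\mathrm{Table}_m$. The output $Y$ is independent of the hidden tails. A fixed set $Y$ lies in $H_m$ with probability at most $2^{-\|Y\|/2}$. So the left side of (1) has expectation at most 1. By Markov's inequality and a union bound, (1) fails for some $m$ and $\Gamma$ with probability at most
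$$\sum_{m\ge1}\sum_{k\ge0}\frac{2^k}{100\,m^2\,4^k}<\frac1{10}.$$

For the second claim, put $K=2m^9$, and call a token *short* if its length is less than $2\log K$. The number $f$ of short tokens is at most $2K^{2\gamma}\log K$. Every set $Y$ of tokens satisfies $2^{\|Y\|/2}\ge K^{|Y|-f}$. The hypothesis and (1) therefore give
$$\tfrac14\,2^uK^{-f}\le100\,m^2\,4^{|\Gamma|}.$$
Thus $u\le2|\Gamma|+\log(400m^2)+f\log K$. The last two terms are $O(m^{18\gamma}\log^2m)$, so their sum is at most $m^{19\gamma}$ when $m\ge m_0$. □

The other two lemmas use one procedure. It takes an $\mathsf{Extract}$ query $(P,1^m)$ and a set $U$ of known tokens, and proposes further tokens. It needs only $\mathrm{Table}_m$ and a membership test for $U$, which may be infinite.

> **Algorithm Propose**
>
> 1. Give each $r\in\{0,1\}^m$ the integer weight $m^{|S(r)\cap U|}$. Let $2^L$ be the least power of two that is at least the total weight. Using $L$ coins, choose each $r$ with probability equal to its weight divided by $2^L$. With the remaining probability, output $\emptyset$.
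> 2. Output a set $B$ that contains each member of $S(r)\setminus U$ independently with probability $1/m$.

**LEMMA 6.1.** *For any set $W$ with $Z(U\cup W)\ge(1+m^{-4})Z(U)$,*
$$\mathbf E\big[\,m^{7|B|}\,\mathbf 1[\emptyset\ne B\subseteq W\setminus U]\,\big]\ge1 .$$

*Proof.* Let $g(r)$ be the weight of $r$ divided by the total weight, and let $B_r=S(r)\cap(W\setminus U)$. Step 1 chooses $r$ with probability at least $g(r)/2$. Step 2 then outputs $B_r$ with probability at least $m^{-|B_r|}(1-1/m)^m\ge m^{-|B_r|}/4$. Hence
$$\mathbf E\big[m^{2|B|}\mathbf 1[\emptyset\ne B\subseteq W\setminus U]\big]\ge\frac18\sum_rg(r)\big(m^{|B_r|}-1\big)=\frac18\left(\frac{Z(U\cup W)}{Z(U)}-1\right)\ge\frac1{8m^4}.$$
Raising the exponent from $2|B|$ to $7|B|$ multiplies each term by at least $m^5$, and $m\ge8$. □

*Proof of Lemma 3.3.* We first show that some $U\subseteq H_m$ with $|U|<4m$ satisfies
$$Z(H_m)<(1+m^{-4})\,Z(U).\tag{4}$$
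Suppose there is none. Consider the guesser that starts with $U=\emptyset$ and repeatedly replaces $U$ by $U\cup B$, where $B$ comes from Propose. It gives up if $B$ is empty, and it outputs $Y=U$ as soon as $|U|\ge4m$.

For finite $U\subseteq H_m$, let $F(U)$ be the expectation of $m^{7(|Y|-|U|)}\mathbf 1[Y\subseteq H_m]$ when this process is started from $U$. If $|U|\ge4m$ then $F(U)=1$. For smaller $U$, Lemma 6.1 applies with $W=H_m$, and downward induction on $|U|$ gives
$$F(U)\ge\mathbf E\big[\,m^{7|B|}\,\mathbf 1[\emptyset\ne B\subseteq H_m\setminus U]\,F(U\cup B)\big]\ge1 .$$
So $F(\emptyset)\ge1$. The guesser has length at most $m+O(\log m)$. Lemma 3.2 now gives $4m\le2m+O(\log m)+m^{19\gamma}$, which is false for $m\ge m_0$. This proves (4).

The answer $W$ scores at least as well as this set $U$. Therefore
$$Z(H_m)\le(1+m^{-4})(1+m^{-3})^{4m}Z(W)\le2Z(W).\qquad\square$$

The next lemma says that Propose makes progress whenever part of an answer is missing, no matter how many other tokens are already known.

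**LEMMA 6.2.** *Suppose the choices are good, $W=\mathsf{Extract}(P,1^m)$, $U\subseteq H_m$, and $W\not\subseteq U$. Then $Z(U\cup W)\ge(1+m^{-4})Z(U)$.*

*Proof.* The set $W$ scores at least as well as its proper subset $W\cap U$. So $Z(W)\ge(1+m^{-3})Z(W\cap U)$, which gives $Z(W)-Z(W\cap U)\ge Z(W)/(2m^3)$.

With $B_r$ as before, the term for $r$ in $Z(U\cup W)-Z(U)$ is $2^{-m}m^{|S(r)\cap U|}(m^{|B_r|}-1)$. The term for $r$ in $Z(W)-Z(W\cap U)$ is $2^{-m}m^{|S(r)\cap W\cap U|}(m^{|B_r|}-1)$, which is no larger. Using Lemma 3.3,
$$Z(U\cup W)-Z(U)\ge\frac{Z(W)}{2m^3}\ge\frac{Z(H_m)}{4m^3}\ge\frac{Z(U)}{m^4}.\qquad\square$$

*Proof of Lemma 3.4.* The simulator answers $\mathsf{Space}$ queries from its table. It treats every other well-formed query as follows.

> **Algorithm Simulate-Query**
>
> 1. With probability $1-1/q$, answer the query from the current view and finish.
> 2. Otherwise choose a set $B$. For $\mathsf{Compare}$, let $B$ consist of one of the two arguments, chosen at random. For $\mathsf{Extract}(P,1^m)$, run Propose on the set $U'$ consisting of $U$ and all tokens whose blocks have height in $(m,\ell\,]$.
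> 3. If $B$ is empty, or contains a member of $U$ or a token of height at most $\ell$, halt the simulation. Otherwise add the members of $B$ to $U$ one at a time, using one random bit for each to extend the order. These strings are the *guesses*. Return to step 1.

The simulation also halts if step 2 is about to be executed more than $q^6$ times in all, or if the simulated computation ceases to be $q$-bounded. The resource bounds follow. The sums in Propose and the maximization in $\mathsf{Extract}$ range over objects of length polynomial in $q$, so they can be carried out in polynomial space. None of this uses the value of $\gamma$.

Consider one query, reached with a truthful view. Let $M$ be the set of tokens of $H_\ell$ that the query touches and that the view lacks. Say that the simulator *succeeds* on the query if it adds exactly $M$, in the true order, and then answers. By (A), its answer is then correct. We claim that it succeeds with probability at least $(1-1/q)q^{-9|M|}$, ignoring for the moment the limit on step 2.

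This is clear if $M=\emptyset$. Otherwise, the set chosen in step 2 satisfies
$$\mathbf E\big[\,q^{7|B|}\,\mathbf 1[\emptyset\ne B\subseteq M]\,\big]\ge1.\tag{5}$$
For $\mathsf{Compare}$, the left side is at least $q^7/2$. For $\mathsf{Extract}$ with answer $W$, we have $U'\subseteq H_m$ and $M=W\setminus U'$, so (5) follows from Lemmas 6.2 and 6.1 and from $m\le q$.

By (B), a set $B\subseteq M$ is ordered correctly with probability at least $2^{-|B|}$. By induction on $|M|$, the probability of success is at least
$$\frac1q\sum_{\emptyset\ne B\subseteq M}\Pr[B]\;2^{-|B|}\Big(1-\frac1q\Big)q^{-9(|M|-|B|)}\ \ge\ \Big(1-\frac1q\Big)q^{-9|M|}.$$
The inequality uses $q^{2|B|}\ge q\,2^{|B|}$ and (5). This proves the claim.

Along a run that succeeds on every query, the sets $M$ partition the $b$ tokens in the statement. Such a run therefore has probability at least $(1-1/q)^qq^{-9b}\ge\frac14q^{-9b}$. It executes step 2 at most $b$ times, and $b\le q\cdot q^5$, so the limit does not interfere. □

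## 7. The polynomial hierarchy is easy on average.

**THEOREM 7.1.** *With probability 1, every language in the polynomial hierarchy relative to $\mathcal O$ is easy on average relative to $\mathcal O$.*

A long $\mathsf{Space}$ query sees all but a small fraction of the blocks that were hidden from shorter queries. It can fill in the rest from a decoy, and a computation with a bounded number of alternations is unlikely to notice.

*Proof.* Fix a polynomial-time alternating oracle machine $R$ with a constant number of alternations, and a polynomial-time oracle sampler $D$. Clock both so that their bounds hold for every oracle. Let $q=q(n)\ge n+1$ be a polynomial that bounds the time of $D(1^n)$ and the time of $R$ on its outputs.

For $\ell>q$, let $\mathcal O_\ell$ be the oracle obtained by replacing the tails and bits of every block of height greater than $\ell$ with those of the $\ell$th decoy. We use it only on queries of size at most $q$. These can be answered in polynomial space from $\mathrm{Table}_\ell$. On input $(x,1^n,1^k)$, the heuristic computes $R^{\mathcal O_\ell}(x)$ with one $\mathsf{Space}$ query, for a value $\ell=\mathrm{poly}(n,k)$ chosen below.

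Fix the coins of $D$. Let $f$ be either one of the $O(q)$ bits that encode its output, or the decision of $R$ on that output. If each such $f$ has the same value under $\mathcal O$ and $\mathcal O_\ell$, then the heuristic is right on this sample.

Condition on $\mathrm{Table}_q$. For each block of length at most $q$ and height greater than $q$, generate its real contents and its $\ell$th decoy in the following way. Draw two independent candidates, and let a uniform bit decide which one is real. Condition on the candidates, and let $z$ be the vector of these bits.

Then $f$ is a function of $z$. Its value under $\mathcal O$ is $f(z)$, and its value under $\mathcal O_\ell$ is $f(z\oplus e)$, where $e$ marks the blocks of height greater than $\ell$. The coordinates of $e$ are independent of each other and of $z$, and each is 1 with probability $q/\ell$.

Each answer to a query of size at most $q$ is computed from $z$ by a constant-depth circuit with $2^{\mathrm{poly}(q)}$ gates. A $\mathsf{Space}$ answer is constant, and a $\mathsf{Compare}$ answer depends on at most two coordinates. For $\mathsf{Extract}$, the scores are constants, and the condition $W\subseteq H_m$ is either false or a conjunction of literals. The answer is $W$ exactly when this condition holds for $W$ and fails for every preferred set. Only sets of at most $m^5$ strings of length at most $m$ need be considered.

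By the usual translation of quantifiers into gates [11], $f$ also has a constant-depth circuit with $2^{\mathrm{poly}(q)}$ gates. By Fact 2 its average sensitivity is polynomial in $q$. Applying the coordinates of $e$ one at a time shows that $\Pr[f(z)\ne f(z\oplus e)]$ is at most $q/\ell$ times the average sensitivity.

It follows that the error probability of the heuristic, averaged over oracles, is at most $q^a/\ell$, for an integer $a\ge2$ that depends only on $R$ and $D$. Take $\ell=q^an^2k^3$. By Markov's inequality, the error probability exceeds $1/k$ for at most a $1/(n^2k^2)$ fraction of oracles.

This is summable over $(n,k)$. So almost surely only finitely many pairs $(n,k)$ are exceptional, and the heuristic can handle those by a finite table. There are only countably many pairs $(R,D)$, which completes the proof. □

Theorem 3.1 now follows from Lemma 3.2 and Theorems 4.1, 5.1, and 7.1.

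## 8. Conclusion.

Relative to the oracle constructed here, every polynomial-size circuit can be learned from independent examples, while one class of thresholds defeats all efficient on-line learners for exponentially many stages. There are no one-way functions in this world, since they would yield pseudorandom functions [13, 14], and these are not PAC learnable.

Two consequences follow for relativizing arguments. First, none can turn a PAC learner for all circuits into an on-line learner for all circuits, or even for thresholds. This remains so if the PAC learner is agnostic and is accompanied by heuristics for the whole polynomial hierarchy. Second, none can show that the assumption in Blum's theorem is necessary, or even that a separation of the two models requires some class of polynomial-size circuits to be hard to PAC learn.

Our heuristics may give wrong answers, whereas those of [17] are errorless. We do not know whether the theorem survives when errorless heuristics are required. Nor do we know whether a nonrelativizing argument can pass from PAC learnability of circuits to their learnability in the mistake-bound model.

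## REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Annals of Mathematics, 194 (2021).

[2] D. Angluin, *Queries and concept learning*, Machine Learning, 2 (1988).

[3] S. Ben-David, E. Kushilevitz, and Y. Mansour, *Online learning versus offline learning*, Machine Learning, 29 (1997).

[4] G. Blanc, C. Koch, J. Lange, C. Strassle, and L.-Y. Tan, *Samplability makes learning easier*, Innovations in Theoretical Computer Science, 2026.

[5] A. Blum, *Separating distribution-free and mistake-bound learning models over the Boolean domain*, SIAM J. Computing, 23 (1994).

[6] R. B. Boppana, *The average sensitivity of bounded-depth circuits*, Information Processing Letters, 63 (1997).

[7] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, *Oracles and queries that are sufficient for exact learning*, J. Computer and System Sciences, 52 (1996).

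[8] M. Bun, *A computational separation between private learning and online learning*, Advances in Neural Information Processing Systems, 2020.

[9] M. Bun and M. Zhandry, *Order-revealing encryption and the hardness of private learning*, Theory of Cryptography Conference, 2016.

[10] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, *Online estimation via offline estimation: An information-theoretic framework*, arXiv:2404.10122, 2024.

[11] M. Furst, J. B. Saxe, and M. Sipser, *Parity, circuits, and the polynomial-time hierarchy*, Mathematical Systems Theory, 17 (1984).

[12] R. Gennaro and L. Trevisan, *Lower bounds on the efficiency of generic cryptographic constructions*, Symposium on Foundations of Computer Science, 2000.

[13] O. Goldreich, S. Goldwasser, and S. Micali, *How to construct random functions*, Journal of the ACM, 33 (1986).

[14] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, *A pseudorandom generator from any one-way function*, SIAM J. Computing, 28 (1999).

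[15] D. Haussler, N. Littlestone, and M. K. Warmuth, *Predicting $\{0,1\}$-functions on randomly drawn points*, Information and Computation, 115 (1994).

[16] E. Hazan and T. Koren, *The computational power of optimization in online learning*, Symposium on Theory of Computing, 2016.

[17] S. Hirahara and M. Nanashima, *On worst-case learning in relativized Heuristica*, Symposium on Foundations of Computer Science, 2021; ECCC TR21-161.

[18] R. Impagliazzo, *Relativized separations of worst-case and average-case complexities for NP*, Conference on Computational Complexity, 2011.

[19] A. Kalavasis, S. Li, and M. Zampetakis, *PAC learning to sample: On computational aspects of language generation*, arXiv:2611.33464, 2026.

[20] A. Kozachinskiy and T. Steifer, *Simple online learning with consistent oracle*, Conference on Learning Theory, 2024.

[21] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988).

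[22] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Information and Computation, 108 (1994).

[23] L. Pitt and L. G. Valiant, *Computational limitations on learning from examples*, Journal of the ACM, 35 (1988).

[24] L. G. Valiant, *A theory of the learnable*, Communications of the ACM, 27 (1984).

[25] D. Xiao, *On basing ZK ≠ BPP on the hardness of PAC learning*, Conference on Computational Complexity, 2009.
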